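\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Alt}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sech}{sech}

\title{Exact goodness-of-fit tests for Poisson stochastic blockmodels\\
with latent blocks, and the price of exactness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
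When the blocks of a stochastic blockmodel (SBM) are known, conditioning on
sufficient statistics gives a $p$-value that is exactly uniform under the
model. This paper asks whether such $p$-values exist when the blocks are
latent, and how much power they can have. For Poisson networks on $n$ nodes we
construct a randomized $p$-value that is exactly uniform under every SBM with
at most $k$ blocks. It detects every mean matrix with entries in $[0,2]$ whose
squared Euclidean distance from the model exceeds a constant times $nk$. For
large $n$ and $k\le n^{1/32}$ we prove that no test of exact size improves on
the order $nk$. In the same range, with $k\ge2$, tests whose size is merely
bounded by the nominal level need only order $n\log k$. Exactness therefore has
a price, and this price is statistical: the lower bound holds with unlimited
computation. Our optimal test is not computationally efficient. We also give a
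polynomial-time correction that makes the plug-in conditional $p$-value exactly
uniform, for classical and Poisson SBMs. For a fixed model with $k$ large,
distinct blocks that can be recovered from held-out nodes, the corrected
$p$-value is asymptotically equal to the known-block one on the remaining nodes.
\end{abstract}

\section{Introduction}

The stochastic blockmodel \cite{HLL} explains the links of a network by a
partition of its nodes into blocks. Its Poisson version \cite{MRV} does the same
for networks of counts. Before the blocks are interpreted, one would like to
check that the model fits. If the partition is given, the model is log-linear,
and the check can be made by sampling from a fiber of the sufficient statistic
with a Markov basis \cite{DS}. Once ties are broken at random, the resulting
$p$-value is exactly uniform, for every network size and every parameter value.

\emph{In most applications the partition is latent.}
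Karwa et al.\ \cite{Karwa} extended the conditional test to this case for simple
graphs. Almendra-Hern\'andez, Bakenhus, Karwa, Ogawa and Petrovi\'c \cite{ABKOP},
whose paper is our starting point, did so for valued networks. They either plug
in an estimated partition or average the conditional $p$-value over a posterior
distribution. As they point out, the plug-in version uses the data twice, and
its justification is asymptotic and assumes that every label is recovered. The
tests of \cite{Lei,Hu,ZA,Jin} are also calibrated asymptotically. Universal
inference gives a finite-sample upper bound on the size \cite{YWM}, as does
maximizing over the values of an unobserved sufficient statistic \cite{Latent}.
Neither device produces a uniform $p$-value.

\emph{We ask whether exactness survives the loss of the partition.}
Throughout, a test is \emph{exact} if its rejection probability \emph{equals}
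the nominal level at every point of the null hypothesis. The classical name for
this property is similarity. A test whose rejection probability is at most the
level is called \emph{conservative}. The conditional test is exact in the strong
sense, and every unbiased test must be. Exact tests that do not come from
conditioning have a long history in the Behrens--Fisher problem and its
relatives \cite{Wijsman,Linnik}. Here the null hypothesis is a union of up to
$k^n$ models. We know of no earlier exact test for it with nontrivial power when
$k\ge 2$, and of no earlier limit on the power of such tests.

\emph{Our contributions.}
The main result, Theorem~\ref{thm:main}, finds the minimax separation of exact
tests of the Poisson SBM against alternatives with bounded means. For large $n$
and $2\le k\le n^{1/32}$, the squared distance from the model that is needed for
detection is
\[
\text{of order } nk \text{ for exact tests},\qquad
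\text{at most of order } n\log k \text{ for conservative tests}.
\]
The second statement is a standard consequence of the estimation theory in
\cite{GLZ}. Both halves of the first are new. The order $nk$ is also the barrier
that low-degree polynomials meet, up to logarithms, in estimating a blockmodel
\cite{LuoGao}. There it is evidence of computational hardness. For exact tests
it is an unconditional obstruction.

Section~\ref{sec:model} states the result. Section~\ref{sec:plugin} shows how to
make the plug-in test of \cite{ABKOP} exact in polynomial time, with no
asymptotic change when a fixed model has $k$ large, distinct and recoverable
blocks. Section~\ref{sec:upper} constructs the optimal test. It rests on the
fact that two of any $k+1$ nodes share a block, so that a statistic alternating
in $k+1$ rows has mean zero. The difficulty is to make such a statistic bounded
without changing its mean. Section~\ref{sec:lower} proves the lower bound, by
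showing that an exact test also has its nominal size on blockmodels with
\emph{complex} parameters. Section~\ref{sec:discussion} lists what remains open.

\section{Exact tests for blockmodels with latent blocks}\label{sec:model}

\begin{defn}[Poisson SBM]
A \emph{Poisson network} with mean $\Lambda=(\Lambda_{uv})_{u<v}$ has
independent counts $G_{uv}\sim\mathrm{Poisson}(\Lambda_{uv})$ on the
$N=\binom n2$ dyads of $[n]$. The \emph{$k$-block model} $\M_k$ consists of all
means $\Lambda_{uv}=\theta_{z_uz_v}$, where $z\in[k]^n$ and $\theta$ is a
symmetric nonnegative $k\times k$ matrix. Blocks may be empty or indistinguishable.
Put
\[
d_k(\Lambda)=\inf_{\Lambda'\in\M_k}\sum_{u<v}(\Lambda_{uv}-\Lambda'_{uv})^2,
\qquad
\Alt_k(r)=\{\Lambda\in[0,2]^N: d_k(\Lambda)\ge r\}.
\]
\end{defn}

\begin{defn}[Exactness]
A test is a function $\varphi(G)\in[0,1]$, the probability of rejection. It is
\emph{exact} at level $\alpha$ if $\Ex_\Lambda\varphi=\alpha$ for all
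$\Lambda\in\M_k$, and \emph{conservative} if $\Ex_\Lambda\varphi\le\alpha$ there.
An \emph{exact $p$-value} is a function of $G$ and of auxiliary randomness that
is uniform on $[0,1]$ under every $\Lambda\in\M_k$.
\end{defn}

\begin{thm}\label{thm:main}
Fix $\alpha,\ep\in(0,1)$. There are positive constants $c_1,C_1,n_0$, depending
only on $\alpha$ and $\ep$, with the following properties.
\begin{enumerate}
\item[(a)] For all $n$ and $k$ there is an exact $p$-value $p$ such that
$\prob_\Lambda(p\le\alpha)\ge1-\ep$ for every $\Lambda\in\Alt_k(C_1nk)$.
\item[(b)] If $n\ge n_0$ and $1\le k\le n^{1/32}$, every exact level-$\alpha$
test has power at most $\alpha+\ep$ at some $\Lambda\in\Alt_k(c_1nk)$.
\item[(c)] If $n\ge n_0$ and $1\le k\le n/5$, every exact level-$\alpha$ test
has power at most $\alpha+\ep$ at some $\Lambda\in\Alt_k(c_1n\sqrt k)$.
\end{enumerate}
\end{thm}

We write $|\cdot|$ for the Euclidean norm of a vector or the Frobenius norm of a
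matrix, and $\|\cdot\|$ for the operator norm. The letter $C$ denotes absolute
constants, and $C_\ep$ constants that depend on $\ep$; both may change from line
to line. The following familiar thinning device supplies independent samples.

\begin{lemma}\label{lem:thin}
For any $R\ge1$, one can generate from $G$, without knowing $\Lambda$, $R$
independent simple graphs with independent edges and edge probabilities
$P_{uv}=1-e^{-\Lambda_{uv}/R}$. If $\Lambda\in\M_k$ then $P\in\M_k$. If
$\Lambda\in[0,2]^N$ then $d_k(P)\ge d_k(\Lambda)/(R^2e^4)$.
\end{lemma}

\begin{proof}
Send each unit of each count to one of $R$ layers at random, and record which
dyads are occupied in each layer. For the last claim, a best approximation of
$P$ can be taken to have entries in $[0,1-e^{-2/R}]$. On that interval the
inverse map $x\mapsto-R\log(1-x)$ is $Re^2$-Lipschitz.
\end{proof}

We call these graphs \emph{replicates}. For comparison with
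Theorem~\ref{thm:main}, we record what the usual passage from estimation to
testing gives.

\begin{prop}\label{prop:cons}
For $k\ge2$ there is a conservative level-$\alpha$ test with power at least
$1-\ep$ on $\Alt_k(C_2(n\log k+k^2))$, where $C_2$ depends only on $\alpha,\ep$.
\end{prop}

\begin{proof}
Take three replicates $X,X',X''$, and let $\hat P\in\M_k$ be the least squares
fit to $X$. Put $\delta=|\hat P-P|^2$, summing over dyads. By
\cite[Theorem 2.1]{GLZ}, for every $C'$ there is $C''$ such that
$\delta\le C''(n\log k+k^2)$ with probability at least $1-e^{-C'n\log k}$
whenever $P\in\M_k$. In general $\delta\ge d_k(P)$. Given $X$, the statistic
$\langle X'-\hat P,X''-\hat P\rangle$ has mean $\delta$ and variance at most
$n^2+\delta$. Reject when it exceeds a large multiple of $n\log k+k^2$, and apply
Chebyshev's inequality.
\end{proof}

\section{Plug-in conditional test with a certified block assignment}
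\label{sec:plugin}

This section is independent of the proof of Theorem~\ref{thm:main}, and applies
to classical (Bernoulli) as well as Poisson SBMs. We use \emph{randomized
ranks}. Given $T_0,\dots,T_m$, let $j\in\{0,\dots,m\}$ be the position of $T_0$
in decreasing order, with ties broken at random, and return $(j+\upsilon)/(m+1)$
with $\upsilon$ uniform on $[0,1]$. The result is uniform if the $T_i$ are
exchangeable.

Fix $\delta>0$ and split the nodes in advance into sets $W_0,W_1,W$. One should
think of $W_0$ and $W_1$ as small. For an assignment $z$, let $p(z)$ be the
conditional $p$-value of \cite{ABKOP} for the subnetwork on $W$, computed as a
randomized rank among independent draws from the conditional law on its fiber.
Any goodness-of-fit statistic that ignores the names of the blocks may be used.
The draws are multinomial allocations, or uniform shuffles, within each pair of
blocks.

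\begin{enumerate}
\item Compute any estimate $\hat z\in[k]^n$ from the dyads that meet $W_0$. If
some label occurs fewer than $\delta|W|$ times in $W$, return an independent
uniform variable.
\item Deal the nodes of $W$ with each label cyclically into
$\lceil\delta|W|\rceil$ numbered layers. Let $\Gamma$ be the graph on $W$ that
joins two nodes if their labels differ and their layer numbers differ by at most
one. Its degrees are at most $\Delta=3k\lceil1/\delta\rceil$.
\item Split the edges of $\Gamma$ greedily into $2\Delta$ matchings. Split $W_1$
into $2\Delta$ groups, one for each matching, sharing every label as evenly as
possible.
\item For an edge $uv$ whose matching has group $J$, compute
\[
\max_{a\in[k]}\Big|\sum_{t\in J:\ \hat z_t=a}
\big(\one\{G_{ut}=0\}-\one\{G_{vt}=0\}\big)\Big|.
\]
Let $p_{uv}$ be its randomized rank among $n^2$ versions in which the summands
receive independent fair signs.
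\item Return $p^*=p(\hat z)+\sum_{uv\in\Gamma}p_{uv}\pmod 1$.
\end{enumerate}

Apart from the chosen estimator and statistic, this takes polynomial time.

\begin{prop}\label{prop:plugin}
The variable $p^*$ is uniform under every classical or Poisson SBM with at most
$k$ blocks, whatever the estimator $\hat z$.

Now fix $k$, $\delta$ and a matrix $\theta$ with $k$ distinct rows. Suppose that
each block holds at least a fraction $\delta$ of both $W$ and $W_1$, that
$|W_1|/\log n\to\infty$, and that $\hat z$ gives the true partition with
probability tending to one. Then $p^*-p(z)\to0$ in probability, under the model
and hence under every contiguous sequence of alternatives.
\end{prop}

\begin{proof}
The graph $\Gamma$ has only one proper $k$-coloring, up to renaming colors.
Indeed, each layer contains a clique with one node of each label. A node in the
same or the next layer is adjacent to the $k-1$ clique members with other
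labels, so it takes the color of the remaining member.

Condition on the dyads that meet $W_0$. The summands in Step 5 depend on
disjoint sets of dyads, so they are independent. Their sum modulo one is
therefore uniform as soon as one of them is. If $z_u=z_v$ for some edge $uv$ of
$\Gamma$, the summands in Step 4 are independent and symmetric, and $p_{uv}$ is
uniform. Otherwise $z$ is a proper coloring of $\Gamma$. It then induces the same
partition of $W$ as $\hat z$, and $p(\hat z)$ is uniform.

For the second claim, assume $\hat z$ is correct. For each edge, one of the $k$
sums in Step 4 has absolute mean at least a fixed multiple of $|W_1|$. With
random signs all the sums have mean zero. By Hoeffding's inequality and a union
bound, with probability tending to one every $p_{uv}$ is at most $n^{-2}$. Their
sum is then $O(1/n)$. Since $p(z)$ is uniform, the reduction modulo one matters
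with probability $o(1)$.
\end{proof}

\begin{rmk}
The second claim needs all $k$ blocks to be visible. A minimax test must also
have power near models with fewer or weaker blocks. That is where exactness
becomes costly.
\end{rmk}

\section{An exact test against a general alternative}\label{sec:upper}

We now prove Theorem~\ref{thm:main}(a). The set $\Alt_k(C_1nk)$ is empty unless
$n\ge C_1$, so we may assume that $n$ is large. Two standard inequalities will
be used.

First, there is an absolute constant $C_0\ge1$ with the following property
\cite[Theorem 4.4.5]{Ver}. If $X$ has at most $n$ rows and columns and
independent Bernoulli entries, then
\begin{equation}\label{eq:op}
\prob(\|X-\Ex X\|>C_0t)\le2e^{-t^2}\qquad(t\ge\sqrt n).
\end{equation}
We put $L=C_0\sqrt n$. Second, let $g$ be convex and $\sigma$-Lipschitz on a cube
$[0,1]^m$. Under any product law on the cube, Talagrand's inequality
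\cite[Corollary 4.10]{Ledoux} gives
\begin{equation}\label{eq:tal}
\prob(|g-\operatorname{median}g|\ge t)\le4e^{-t^2/(4\sigma^2)}.
\end{equation}

\subsection{Reduction to rectangular arrays}

For a matrix $Q$ with rows $Q_u$, let
$\cost_k(Q)=\min_{c_1,\dots,c_k}\sum_u\min_a|Q_u-c_a|^2$ be the $k$-means cost of
its rows. View $P$ as a symmetric matrix with zero diagonal. Put each node into
$U$ or $V$ by a fair coin, and write $P_{UV}$ for the submatrix with rows $U$ and
columns $V$.

\begin{lemma}\label{lem:split}
With probability at least $1-3\ep$,
\[
d_k(P)\le C\big(\cost_k(P_{UV})+\cost_k(P_{VU})\big)+C_\ep nk .
\]
\end{lemma}

\begin{proof}
Let $J$ be the projection that averages over the clusters of an optimal
clustering of the rows of $P$. By symmetry $|P-JPJ|\le2|P-JP|$, so
$d_k(P)\le4\cost_k(P)$. Let $c_U$ and $c_V$ be the $k$-means costs of the full
rows of $P$ indexed by $U$ and by $V$.

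\emph{Restoring the columns.} For nodes $u,u'$ put
\[
x_{uu'}=\sum_{t}(P_{ut}-P_{u't})^2\,(1-3\cdot\one\{t\in V\}).
\]
Since $e^y+e^{-2y}\le2$ for $0\le y\le1/3$, we have $\Ex e^{x_{uu'}/3}\le1$.
Hence $\sum_{u,u'}e^{x_{uu'}/3}\le n^2/\ep$ with probability at least $1-\ep$. By
Jensen's inequality, the average of $x_{uu'}$ over $I\times I$ is then at most
$3\log(n^2/(\ep m^2))$, for every set $I$ of $m$ nodes. The cost of a cluster $I$
is $\frac1{2m}\sum_{u,u'\in I}|P_u-P_{u'}|^2$. It is therefore at most three
times its cost on the columns $V$, plus
$\frac{3m}2\log(n^2/(\ep m^2))\le C_\ep n$. Summing over clusters gives
$c_U\le3\cost_k(P_{UV})+C_\ep nk$. The same argument applies to $c_V$.

\emph{Restoring the rows.} Before drawing $U$, fix an optimal clustering of all
rows into $2k$ clusters $I_j$ with centers $\mu_j$. Its cost $c'$ is at most
$c_U+c_V$. Put $s_j=(|I_j|-4|I_j\cap U|)_+$. Hoeffding's inequality gives
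$\Ex s_j\le|I_j|e^{-|I_j|/8}\le3$, so $\sum_js_j\le6k/\ep$ with probability at
least $1-\ep$. Let $D(x)$ be the squared distance from $x$ to the nearest of $k$
optimal centers for the rows in $U$. All centers lie in $[0,1]^n$, so
$D(\mu_j)\le n$. Two uses of the triangle inequality give
\[
\cost_k(P)\le2c'+2\sum_j(4|I_j\cap U|+s_j)D(\mu_j)
\le2c'+16(c_U+c')+2n\sum_js_j.\qedhere
\]
\end{proof}

Until Section~\ref{sec:assemble}, let $Q$ be one of $P_{UV}$ and $P_{VU}$, and let
a replicate mean the corresponding submatrix of a replicate. It has independent
Bernoulli entries with mean $Q$. Under the null hypothesis, rows from the same
block have the same law. This gives the source of exactness.

\begin{lemma}\label{lem:alt}
Let $f(X)$ be a function of a replicate, and let $S$ be a set of more than $k$
rows. Suppose that $f$ changes sign whenever two rows in $S$ are exchanged. Then
$\Ex f(X)=0$ under every $\Lambda\in\M_k$.
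\end{lemma}

\begin{proof}
Two rows of $S$ lie in the same block, and exchanging them preserves the law of
$X$.
\end{proof}

We spend one replicate $Y$ on finding the strong directions of $Q$. Let $r_j$ be
an orthonormal basis of right singular vectors of $Y$, with singular values
$\sigma_j\ge0$. Define
\[
B=\sum_j\min(1,L/\sigma_j)\,r_jr_j^\top,\qquad
\Pi=\sum_{j:\ \sigma_j>3L}r_jr_j^\top,\qquad E=|QB|^2 .
\]

\begin{lemma}\label{lem:pilot}
If $\|Y-Q\|\le L$, then $\|QB\|\le2L$, $\rank\Pi\le3E/L^2$, and
$\cost_k(Q\Pi)\ge\cost_k(Q)-9E$.
\end{lemma}

\begin{proof}
The first claim follows from $\|YB\|\le L$ and $\|B\|\le1$. If $\sigma_j>3L$,
then $|QBr_j|\ge L(\sigma_j-L)/\sigma_j\ge2L/3$, which gives the second. The
other eigenvalues of $B$ are at least $1/3$, so $|Q(I-\Pi)|^2\le9E$. Finally,
$\cost_k(Q)\le\cost_k(Q\Pi)+|Q(I-\Pi)|^2$.
\end{proof}

So either $E$ is large, or the lack of fit is visible in a space of dimension
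$O(k)$. We build one statistic for each case. Each takes values in $[-1,1]$ and
has null mean zero.

\subsection{A statistic for low-dimensional lack of fit}

Take two further replicates $Y',Y''$. We select rows $u_0,\dots,u_k$, with centers
$c_a=Y''_{u_a}\Pi$, by a variant of the seeding rule of \cite{AV}. Let $u_0$ be
any row. Given the earlier centers, draw $\ell=\lceil k+\log_2(3/\ep)\rceil$
independent candidates. Row $u$ is drawn with probability proportional to the
squared distance from $Y'_u\Pi$ to the nearest center, or uniformly if all these
distances vanish. Keep the candidate for which $Y''_u\Pi$ is farthest from its
nearest center. For a fresh replicate $X$, define
\[
f_1(X)=\det\Big(\one\{c_b\text{ is the center nearest to }X_{u_a}\Pi\}\Big)_{0\le a,b\le k},
\]
with ties resolved in favor of the smallest index. Each row of this matrix has a
single one, so $|f_1|\le1$. If the selected rows are not distinct, $f_1=0$, and we
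also set $f_1=0$ if there are no rows. Otherwise Lemma~\ref{lem:alt} shows that
$f_1$ has null mean zero given the selection.

\begin{lemma}\label{lem:f1}
For every $K$ and $\ep$ there is $K'$ with the following property. If
$\rank\Pi\le Kk$ and $\cost_k(Q\Pi)\ge K'nk$, then with probability at least
$1-\ep$ the selection is such that $\Ex f_1(X)\ge1/2$.
\end{lemma}

\begin{proof}
Write $y_u=Q_u\Pi$. The error $|X_u\Pi-y_u|$ is convex and $1$-Lipschitz in $X_u$,
with second moment at most $Kk/4$. By \eqref{eq:tal}, it exceeds $\varrho$ with
probability at most $\ep/(12(1+k\ell))$, where $\varrho^2$ is a multiple of $k$
depending only on $K$ and $\ep$. At most $1+k\ell$ rows of $Y''$ are inspected,
and each is independent of the past when it is first inspected. So all of them
have error at most $\varrho$, except with probability $\ep/12$. By Markov's
inequality, $H=\sum_u|Y'_u\Pi-y_u|^2\le Knk/\ep$, except with probability $\ep/4$.

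At any step there are at most $k$ centers, so the sampling weights add up to at
least $K'nk/2-H$. The rows with $y_u$ within $8\varrho$ of a center have total
weight at most $128n\varrho^2+2H$. For large $K'$ this is less than half of the
whole. Hence, except with probability $k2^{-\ell}\le\ep/3$, every step has a
candidate with $y_u$ at distance at least $8\varrho$ from all earlier centers.

On these events the centers are at least $7\varrho$ apart, and
$|c_a-y_{u_a}|\le\varrho$. With probability at least $11/12$, all selected rows of
$X$ have error at most $\varrho$. The matrix defining $f_1$ is then the identity.
\end{proof}

\subsection{A statistic for diffuse lack of fit}

If $E$ is large, the signal may be spread over many directions, none of which can
be estimated. Let $w\le1/10$ be a small absolute constant, fixed in the next
lemma, and put $\kappa=w/(9L^2)$. For matrices $x_*,x$ of the same size as $Q$,
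with entries in $[0,1]$, define
\[
A(x_*,x)=\kappa\,x_*B^2x^\top,\qquad
\K=\{(x_*,x):\|x_*B\|\le3L,\ \|xB\|\le3L\}.
\]
The set $\K$ is convex, and $\|A\|\le w$ on it. Let $e_j(A)$ be the sum of the
principal $j\times j$ minors, so that $\det(I+\zeta A)=\sum_j\zeta^je_j(A)$.

For $j>k$, the statistic $e_j(A)$ computed from two replicates has null mean zero.
However, its maximum is far larger than its typical value, and truncating it would
change its mean. We instead normalize and truncate by means of an
\emph{independent} replicate, which preserves the mean. We then average over all
ways of exchanging entries between the two replicates, which makes the result
bounded. This is in the spirit of Wijsman's method \cite{Wijsman}, in which the
mean of a cutoff function is multiplied by a polynomial vanishing on the null
hypothesis.

Take fresh replicates $X_*,X_0,X_1$ and write $A_i=A(X_*,X_i)$. Let $\Omega$ be
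the event that $(X_*,X_0)$ and $(X_*,X_1)$ both lie in $\K$, and that
\begin{equation}\label{eq:cut}
\max_{|\zeta|=1/2}|\det(I+\zeta A_0)|\le2^{-k-3}\det(I+A_0).
\end{equation}
Define
\begin{equation}\label{eq:f2}
f_2=\frac12\,\Ex\left[\one_\Omega\,
\frac{\sum_{j>k}e_j(A_1)}{\det(I+A_0)}\ \middle|\ X_*,\ X_0+X_1\right].
\end{equation}
This does not depend on $Q$. Under the conditioning, each entry where
$X_0+X_1=1$ is given to $X_0$ or to $X_1$ by an independent fair coin.

The analysis uses the following concentration bound. The device of writing a
matrix function as a difference of convex functions is taken from \cite{MS}.

\begin{lemma}\label{lem:conc}
If $w$ is small enough, then for each complex $|\zeta|\le1$ there is a function
$\Phi_\zeta$ on the whole cube of pairs $(x_*,x)$ with two properties. On $\K$,
$e^{\Phi_\zeta}=\det(I+\zeta A)$. For every product law on the cube there is a
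constant $m_\zeta$ such that
\begin{equation}\label{eq:conc}
\Ex\exp(2|\Phi_\zeta-m_\zeta|)\le1.001 .
\end{equation}
For $\zeta=1$, both $\Phi_1$ and $m_1$ are real.
\end{lemma}

\begin{proof}
On $\K$, define $\Phi=\log\det(I+\zeta A)$ by its power series, and put
$T=(I+\zeta A)^{-1}$, so that $\|T\|\le2$. Differentiate along a unit direction in
$(x_*,x)$. Then $|A'|\le5\kappa L$, and $A''$ has nuclear norm at most $\kappa$.
Hence
\[
|\Phi'|=|\zeta\tr(TA')|\le10\sqrt n\,\kappa L\le2w,\qquad
|\Phi''|=|\zeta\tr(TA'')-\zeta^2\tr(TA'TA')|\le2w/n .
\]
The function $q=(w/n)(|x_*|^2+|x|^2)$ is convex and $3w$-Lipschitz on the cube. So
$\operatorname{Re}\Phi+q$ is convex on $\K$, with gradient of norm at most $5w$.
The supremum of its tangent planes extends it to a convex $5w$-Lipschitz function
on the cube. Subtract $q$, and treat the imaginary part in the same way. By
\eqref{eq:tal}, the extension has sub-Gaussian tails of scale $Cw$ about a
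constant. The left side of \eqref{eq:conc} is thus at most $1+Cw$.
\end{proof}

\begin{lemma}\label{lem:f2}
Always $|f_2|\le1$, and $f_2$ has null mean zero given $Y$. There is an absolute
constant $K_0$ such that, for large $n$, the conditions $\|QB\|\le2L$ and
$E\ge K_0kL^2$ imply $\Ex[f_2\mid Y]\ge1/4$.
\end{lemma}

\begin{proof}
We condition on $Y$ throughout.

\emph{Null mean.} Fix $X_*$ and $X_0$. The event $\Omega$ is unchanged by
permuting the rows of $X_1$. The principal minor of $A_1$ on a set $S$ is
alternating in the rows of $X_1$ indexed by $S$. Apply Lemma~\ref{lem:alt} to each
minor with $|S|>k$.

\emph{Boundedness.} Write $\Ex'$ for the conditional expectation in \eqref{eq:f2}.
Under it, $(X_*,X_0)$ and $(X_*,X_1)$ have the same product law. By
\eqref{eq:conc} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:ratio}
\Ex'\left[\one_\Omega\frac{|\det(I+\zeta A_1)|}{|\det(I+\zeta A_0)|}\right]\le1.001
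\qquad(|\zeta|\le1).
\end{equation}
By Cauchy's formula, $\sum_{j\le k}|e_j(A_1)|$ is at most $2^{k+1}$ times the
average of $|\det(I+\zeta A_1)|$ over $|\zeta|=1/2$. Together with \eqref{eq:cut}
and \eqref{eq:ratio}, this gives
\begin{equation}\label{eq:low}
\Ex'\left[\one_\Omega\frac{\sum_{j\le k}|e_j(A_1)|}{\det(I+A_0)}\right]
\le\frac{1.001}4 .
\end{equation}
Since $\sum_{j>k}e_j(A_1)=\det(I+A_1)-\sum_{j\le k}e_j(A_1)$, we get $|f_2|\le1$.

\emph{Power.} Put $\bar A=\kappa QB^2Q^\top$ and $t=\tr\bar A=\kappa E\ge wK_0k/9$.
The matrix $\bar A$ is positive semidefinite with norm at most $1/10$. So
$|\det(I+\zeta\bar A)|\le e^{|\zeta|t}$ and $\det(I+\bar A)\ge e^{0.9t}$. Each
principal minor of $A_0$ is multilinear in the rows of $X_*$ and $X_0$ that it
involves, and these rows are independent. Therefore
\begin{equation}\label{eq:mean}
\Ex\det(I+\zeta A_0)=\det(I+\zeta\bar A).
\end{equation}

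Let $\Omega_0=\{(X_*,X_0)\in\K\}$ and $Z=\max(\|X_*-Q\|,\|X_0-Q\|)$. Off
$\Omega_0$ we have $Z>L$, and for $|\zeta|\le1$,
\[
|\det(I+\zeta A_0)|\le e^{n\|A_0\|}\le e^{9n\kappa Z^2}=e^{wZ^2/C_0^2}.
\]
By \eqref{eq:op}, the complement of $\Omega_0$ has probability at most $4e^{-n}$
and contributes $O(e^{-n/2})$ to \eqref{eq:mean}. Let $m_\zeta$ be the constant of
Lemma~\ref{lem:conc} for the law of $(X_*,X_0)$. For large $n$, \eqref{eq:conc}
shows that $\Ex[e^{\Phi_\zeta}\one_{\Omega_0}]$ is within $|e^{m_\zeta}|/2$ of
$e^{m_\zeta}$. Hence \eqref{eq:mean} yields
\[
|e^{m_\zeta}|\le3e^{|\zeta|t},\qquad e^{m_1}\ge e^{0.9t}/3 .
\]

By Cauchy's formula, the left side of \eqref{eq:cut} is at most three times the
average of $|\det(I+\zeta A_0)|$ over $|\zeta|=3/4$. Its expectation on $\Omega_0$
is thus at most $12e^{3t/4}$. So on $\Omega_0$ it is at most $1200e^{3t/4}$,
except with probability $0.01$. Also, \eqref{eq:conc} gives
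$|\Phi_1(X_*,X_i)-m_1|\le0.05$ except with probability $0.01$, for each $i=0,1$.
For large $K_0$, these bounds imply \eqref{eq:cut}. Thus, with probability at
least $0.95$, the event $\Omega$ occurs and
$\det(I+A_1)/\det(I+A_0)\ge e^{-0.1}$. This ratio is positive on all of $\Omega$.
Using \eqref{eq:low},
\[
2\,\Ex f_2\ge0.95e^{-0.1}-1.001/4>1/2.\qedhere
\]
\end{proof}

\subsection{The exact $p$-value}\label{sec:assemble}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Draw $U$ and $V$. For each of the two arrays $P_{UV}$ and $P_{VU}$, use three
replicates to form $B$, $\Pi$ and the selection. Call all this the pilot stage.
Next evaluate each of the four statistics, namely $f_1$ and $f_2$ for each array,
$m$ times on fresh replicates. In total $R=6+8m$ replicates are needed. Turn each
value $f$ into a random sign with mean $f$, and let $T$ be the largest of the four
sums of $m$ signs.

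Under any $\Lambda\in\M_k$, the $4m$ signs are independent and fair given the
pilot stage. So $T$ has a known law. If $T'$ has this law and $\upsilon$ is
uniform, both independent of everything else, then
\[
p=\prob(T'>T\mid T)+\upsilon\,\prob(T'=T\mid T)
\]
is an exact $p$-value. By Hoeffding's inequality we can fix $m=m(\alpha,\ep)$ such
that $p\le\alpha$ with probability at least $1-\ep$ whenever one of the four
statistics has conditional mean at least $1/4$. This fixes $R$.

Let $\Lambda\in\Alt_k(C_1nk)$. By Lemmas~\ref{lem:thin} and~\ref{lem:split}, with
probability at least $1-3\ep$ one of the two arrays has $\cost_k(Q)\ge K''nk$,
where $K''\to\infty$ as $C_1\to\infty$. For this array, $\|Y-Q\|\le L$ with
probability at least $1-\ep$. If $E\ge K_0kL^2$, Lemma~\ref{lem:f2} applies.
Otherwise Lemma~\ref{lem:pilot} gives $\rank\Pi\le3K_0k$ and
$\cost_k(Q\Pi)\ge(K''-9K_0C_0^2)nk$, so Lemma~\ref{lem:f1} applies when $C_1$ is
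large. The power is at least $1-6\ep$. Replace $\ep$ by $\ep/6$.
\end{proof}

\section{Power of exact tests under overdispersion}\label{sec:lower}

We turn to parts (b) and (c). Let $\varphi$ be an exact level-$\alpha$ test, and
put $b(\Lambda)=\Ex_\Lambda\varphi-\alpha$. As usual in minimax testing \cite{IS},
the alternatives are random sign perturbations:
\[
\Lambda=\one+\tau\xi,\qquad \xi\text{ uniform on }\{-1,1\}^N,\qquad
\tau=\sqrt{s/n}\le1/2 .
\]
Here $\one$ is the mean with all entries equal to one, and $s$ will be chosen
later. After averaging over $\xi$, the counts are independent and slightly
overdispersed.

\begin{lemma}\label{lem:far}
Uniformly in $k\le n/5$, we have $d_k(\one+\tau\xi)\ge s(n-1)/4$ with probability
$1-o(1)$.
\end{lemma}

\begin{proof}
Let $\bar\xi$ be the array of averages of $\xi$ over the block pairs of an
assignment $z$. The squared distance to the model with this assignment is
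$\tau^2(N-\langle\xi,\bar\xi\rangle)$. The inner product is at most the largest
value of $\langle\xi,\chi\rangle$ over $k$-block arrays $\chi$ with entries
$\pm1$. There are at most $k^n2^{k^2}$ such arrays. For each, the inner product
exceeds $N/2$ with probability at most $e^{-N/8}$.
\end{proof}

It therefore suffices to make $|\Ex_\xi b(\one+\tau\xi)|$ as small as we please,
with $s$ a small multiple of $k$ for (b), and of $\sqrt k$ for (c).

\subsection{Derivatives of the power function}

Since $\varphi$ is bounded, $b$ extends to an entire function on $\mathbb C^N$. We
identify a multi-index $F\in\mathbb N^N$ with a loopless multigraph on $[n]$ having
$|F|$ edges. Let $p_\Lambda$ be the probability mass function of the network. For
positive $\Lambda$, the Charlier polynomials $\partial^Fp_\Lambda/p_\Lambda$ are
orthogonal under $p_\Lambda$, with squared norms $F!/\Lambda^F$. Bessel's
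inequality gives
\begin{equation}\label{eq:bessel}
\sum_F|\partial^Fb(\Lambda)|^2\,\Lambda^F/F!\le1 .
\end{equation}
For a power series $H(y)=\sum_Fh_Fy^F/F!$ in variables indexed by the dyads, put
\[
\|H\|_*^2=\sum_F|h_F|^2/F!,\qquad H(\partial)b=\sum_Fh_F\,\partial^Fb/F! .
\]
By \eqref{eq:bessel}, $|H(\partial)b(\one)|\le\|H\|_*$. If $H$ is homogeneous of
degree $j$ and all entries of $\Lambda$ are at least $1/2$, then
$|H(\partial)b(\Lambda)|\le2^{j/2}\|H\|_*$. Applying Cauchy--Schwarz to Leibniz's
rule, with $\sum_{F'\le F}\binom F{F'}=2^{|F|}$, gives
\begin{equation}\label{eq:product}
\|HH'\|_*\le\|H(\sqrt2\,y)\|_*\ \|H'(\sqrt2\,y)\|_* .
\end{equation}
Finally, put $\Psi_\rho(y)=\prod_e\cosh(\rho\tau y_e)$, the product being over
dyads. For any polynomial $H$ and complex $\rho$, Taylor's formula reads
\begin{equation}\label{eq:taylor}
\Ex_\xi\,H(\partial)b(\one+\rho\tau\xi)=(H\Psi_\rho)(\partial)b(\one).
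\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
A mean that differs from $\one$ only on the dyads among $k-1$ nodes belongs to
$\M_k$. So $\partial^Fb(\one)=0$ whenever $F$ touches at most $k-1$ nodes. A
monomial of degree $2r$ in $\Psi_1$ touches at most $2r$ nodes. The part of
$\Psi_1$ of that degree has squared norm equal to the coefficient of $x^{2r}$ in
$\cosh(\tau^2x)^N$, which is at most $(N\tau^4/2)^r/r!\le(s^2/4)^r/r!$. With
$s=\gamma\sqrt k$, equation \eqref{eq:taylor} gives
\[
|\Ex_\xi b(\one+\tau\xi)|^2\le\sum_{r\ge k/2}\frac{(s^2/4)^r}{r!}
\le\sum_{r\ge1}(e\gamma^2/2)^r .
\]
This tends to zero with $\gamma$.
\end{proof}

This also proves (b) for $k\le2$. From now on $k\ge3$.

\subsection{A blockmodel with complex parameters}

For each $z$, the entire function $\theta\mapsto b((\theta_{z_uz_v})_{u<v})$
vanishes on all nonnegative symmetric matrices. It therefore vanishes on all
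\emph{complex} symmetric matrices. This is where exact tests part from
conservative ones.

We want a blockmodel that imitates overdispersion. A block structure of variance
$\tau^2$ also changes the expected products around cycles, by the power sums of
its eigenvalues. Real eigenvalues cannot make the fourth power sum vanish. Complex
ones can cancel almost $k$ power sums at once. They come from the zeros of the
truncated exponential series, which were studied by Szeg\H{o} \cite{Szego}; we
need only a crude bound.

\begin{lemma}\label{lem:roots}
For $m\ge1$ and $s>0$ there are $x_1,\dots,x_{2m}\in\mathbb C$ with
$|x_j|^2\le5s/m$, $\sum_jx_j^2=s$, and $\sum_jx_j^r=0$ for $3\le r\le2m+1$.
\end{lemma}

\begin{proof}
Let $S_m(\zeta)=\sum_{i\le m}\zeta^i/i!$, and define the $x_j$ by
$\prod_j(1-x_jy)=S_m(-sy^2/2)$. Taking logarithms near $y=0$ gives
$\sum_r(y^r/r)\sum_jx_j^r=sy^2/2+O(y^{2m+2})$, which identifies the power sums. If
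$|\zeta|\le m/10$, then
\[
|e^\zeta-S_m(\zeta)|\le2(e/10)^{m+1}<e^{-m/10}\le|e^\zeta|,
\]
so $S_m(\zeta)\ne0$. Hence $s/(2|x_j|^2)\ge m/10$.
\end{proof}

Take $m=\lfloor(k-1)/2\rfloor$ and $s=\gamma m$, with $\gamma\le1/320$. Put
$\lambda=\max_j|x_j|$, so that $\lambda^2\le5\gamma$ and $s\le k\lambda^2$. Choose
real orthonormal vectors $v_1,\dots,v_{2m}\in\mathbb R^k$ orthogonal to the
constant vector, and set
\[
\theta=\frac k{\sqrt n}\sum_jx_jv_jv_j^\top,\qquad M_{uv}=\theta_{Z_uZ_v},
\]
where the $Z_u$ are independent and uniform on $[k]$. The rows of $\theta$ sum to
zero, and $\|\theta/k\|=\lambda/\sqrt n$. By the above,
\begin{equation}\label{eq:vanish}
\Ex\,b(\one+\rho M)=0\qquad\text{for all }\rho\in\mathbb C .
\end{equation}

To compare $M$ with $\tau\xi$ we divide their moment generating functions. Let the
variables $\eta_e$ be independent of each other and of $Z$, with density
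$\frac12\sech(\pi x/2)$. Their characteristic function is $\sech$, so they have
mean zero and variance one. Put $\Xi=M+\mathrm i\tau\eta$ and
$H_j(y)=\Ex\langle\Xi,y\rangle^j/j!$. As formal power series in $\rho$,
\begin{equation}\label{eq:formal}
\sum_{j\ge0}\rho^jH_j(y)\,\Psi_\rho(y)=\Ex\,e^{\rho\langle M,y\rangle}.
\end{equation}
The next lemma says that the $H_j$ of low positive degree are negligible. It is a
norm calculation of the kind used in the low-degree method \cite{KWB}, organized
by cycles as in \cite{BM}.

\begin{lemma}\label{lem:moments}
Let $0<\delta<1$ and $D=\lceil12s^2+\log_2(1/\delta)\rceil$. If $\gamma$ is small
enough and $n$ is large enough, both in terms of $\delta$ only, then for
$3\le k\le n^{1/32}$,
\[
\sum_{j=1}^D32^j\|H_j\|_*^2\le\delta .
\]
\end{lemma}

\begin{proof}
The sum equals $\sum_{1\le|F|\le D}\omega(F)$, where
$\omega(F)=32^{|F|}|\Ex\,\Xi^F|^2/F!$. The weight $\omega$ is multiplicative over
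connected components. So the sum is at most $e^\Sigma-1$, where $\Sigma$ is the
total weight of the connected multigraphs with between $1$ and $D$ edges. There
are four kinds.

\emph{A node of degree one.} Averaging over its label, and over $\eta$ on its
edge, gives $\Ex\,\Xi^F=0$.

\emph{A double edge.} Here $\Ex\,\Xi^F=\tr(\theta/k)^2-\tau^2=0$.

\emph{A cycle of length $r\ge3$.} Here
$\Ex\,\Xi^F=\tr(\theta/k)^r=n^{-r/2}\sum_jx_j^r$, and there are at most $n^r$ such
cycles. By Lemma~\ref{lem:roots}, all cycles together have weight at most
$4m^2\sum_{r\ge2m+2}(160\gamma)^r$. This tends to zero with $\gamma$, uniformly in
$m$.

\emph{All other graphs.} These have minimum degree at least two and $v\ge1$ branch
nodes, that is, nodes of degree at least three. The edges split into $a\le D$
paths, possibly closed, whose ends are branch nodes and whose interior nodes have
degree two. Counting degrees gives $v\le2a/3$.

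Condition on the labels of the branch nodes, and on $\eta$ for the dyads between
them. The longer paths are then independent. A path of length $\ell\ge2$ with
distinct dyads has as its conditional mean an entry of $k(\theta/k)^\ell$, which
has modulus at most $k(\lambda/\sqrt n)^\ell$. A closed path of length two has the
additional term $-\tau^2$, and $\tau^2\le k\lambda^2/n$. A path consisting of one
edge $e$ contributes at most $k(\lambda/\sqrt n)(1+|\eta_e|)$. Since
$\Ex(1+|\eta_e|)^a\le(Ca)^a$, H\"older's inequality gives
\[
|\Ex\,\Xi^F|\le(Cak)^a(\lambda/\sqrt n)^{|F|}.
\]

Given $v$, $a$ and the path lengths, there are at most $n^vv^{2a}n^{|F|-a}$ such
graphs: choose the branch nodes, the ends of the paths, and the interior nodes.
Also $\sum_{\ell\ge1}(32\lambda^2)^\ell\le1$. So the total weight is at most
\[
\sum_{a=1}^D\ \sum_{1\le v\le2a/3}n^{v-a}v^{2a}(Cak)^{2a}
\le\sum_{a\ge1}a\,\big(CD^4k^2n^{-1/3}\big)^a .
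\]
For fixed $\delta$ we have $D^4k^2=O(k^{10})=O(n^{5/16})$, so this tends to zero.
\end{proof}

\subsection{Removing the terms of high degree}

Lemma~\ref{lem:moments} says nothing about degrees above $D$, and those terms may
be huge. This is the usual reason why a low-degree calculation does not prove
impossibility. For exact tests the gap can be closed, because \eqref{eq:vanish}
holds separately in each degree.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Fix $\delta$, and take $\gamma$, $n$ and $D$ as in Lemma~\ref{lem:moments}. By
Cauchy--Schwarz,
\begin{equation}\label{eq:sum}
\sum_{j=1}^D8^{j/2}\|H_j\|_*\le\sqrt\delta .
\end{equation}
Consider the entire function
\[
h(\rho)=\sum_{j=0}^D\rho^j\,\Ex_\xi H_j(\partial)b(\one+\rho\tau\xi)
=\sum_{j=0}^D\rho^j\,(H_j\Psi_\rho)(\partial)b(\one).
\]
By \eqref{eq:formal}, its Taylor coefficients up to order $D$ are those of
$\Ex\,b(\one+\rho M)$. By \eqref{eq:vanish} they are all zero.

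On the circle $|\rho|=2$ we have
$\|\Psi_\rho(\sqrt2\,y)\|_*^2=\cosh(8\tau^2)^N\le e^{16s^2}$. Since $H_0=1$,
inequalities \eqref{eq:product} and \eqref{eq:sum} give $|h(\rho)|\le2e^{8s^2}$
there. The maximum principle, applied to $h(\rho)/\rho^{D+1}$, now yields
\[
|h(1)|\le2^{-D}e^{8s^2}\le\delta .
\]

At $\rho=1$ the means $\one+\tau\xi$ are real and at least $1/2$. So the $j$th term
of $h(1)$ has modulus at most $2^{j/2}\|H_j\|_*$, with no factor $e^{8s^2}$. By
\eqref{eq:sum}, the terms with $j\ge1$ add up to at most $\sqrt\delta$. The term
$j=0$ is the average excess power, and therefore
\[
|\Ex_\xi b(\one+\tau\xi)|\le\delta+\sqrt\delta .
\]
Choose $\delta$ so that the right side is at most $\ep/2$. By Lemma~\ref{lem:far},
for large $n$ some $\xi$ satisfies both $b(\one+\tau\xi)\le\ep$ and
$d_k(\one+\tau\xi)\ge\gamma m(n-1)/4\ge c_1nk$.
\end{proof}

\section{Discussion}\label{sec:discussion}

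Exactly uniform $p$-values remain available when the blocks of a Poisson SBM are
latent. Near a fixed model with $k$ large and recoverable blocks, they can be had
at the cost of holding out some nodes (Proposition~\ref{prop:plugin}). For fixed
$k$, they lose at most a constant factor in the worst case over bounded means.
Indeed, the proof of Theorem~\ref{thm:main}(c) for $k=1$ bounds the change in
power from $\Lambda=\one$, so it shows that every test needs order $n$. When $k$
grows, with $k\le n^{1/32}$, insisting on exactness multiplies the squared
separation by at least a constant times $k/\log k$. A practitioner who tests many
blocks thus has a reason to prefer a conservative procedure.

The lower bound applies to every procedure of exact size, however it is computed.
In particular it limits what can be hoped for from a Markov chain that moves
across fibers, a direction proposed in \cite{ABKOP}. Any such sampler whose
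$p$-value is uniform under the whole Poisson model is subject to
Theorem~\ref{thm:main}(b) and (c).

Three questions remain open. First, the exponent $1/32$ comes from crude counting
in Lemma~\ref{lem:moments}. For $n^{1/32}<k\le n/5$, Theorem~\ref{thm:main} only
places the separation between orders $n\sqrt k$ and $nk$. Second, the average in
\eqref{eq:f2} has exponentially many terms, and we do not know whether an exact
test can reach order $nk$ in polynomial time. Third, the minimax theorem is proved
for Poisson counts only. A single Bernoulli network cannot be thinned into
independent replicates, so the classical and censored SBMs need a different
treatment.

\paragraph{Algebraic statistics of exact tests.}
The function $b$ of an exact test vanishes on a union of linear spaces, one for
each block assignment. For a single assignment, the ideal of that space is
generated by the forms $\Lambda_e-\Lambda_{e'}$, for dyads $e,e'$ in the same pair
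of blocks. These correspond to the Markov moves of \cite{ABKOP}. The ideal of the
union contains the $(k+1)$-minors that avoid the diagonal, and the statistics of
Section~\ref{sec:upper} are bounded relatives of these minors. It would be useful
to know, for other finite unions of log-linear models, how the price of exactness
can be read from the ideal.

\end{document}
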